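\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Distributional Robustness of Threshold Contracts,\\ and When Linear Contracts Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a principal who knows the expected signal of each action but not its distribution. Zuo (2026) proved that a linear contract maximizes her worst-case payoff when the agent is risk neutral, has strictly convex costs, and chooses the mean signal from a downward-closed set. We remove these assumptions at the price of one extra contract parameter. We allow any compact action set, any continuous costs, benefits and means, and any concave unbounded utility of money. If the convex hull of the signals is a polytope, or the means lie in its relative interior, then every contract is weakly dominated in the worst case, for both parties, by a \emph{threshold contract}. Such a contract delivers utility equal to the positive part of an affine function of the signal.

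We then determine when the threshold can be dropped. For strictly convex costs and downward-closed action sets and signal hulls, contracts linear in utility are optimal for all risk-averse agents if and only if the hull is built from intervals by products and convex hulls of unions. On every other such hull they can earn an arbitrarily small fraction of the optimum, even under arbitrarily mild risk aversion. Finally, in Zuo's own model we strengthen max-min optimality to a saddle point, so that neither menus nor randomization improve on a linear contract.
\end{abstract}

\section{Introduction}

Incentive pay often follows one of two rules. A worker receives a commission on each measure of performance, or receives that commission only after meeting a quota. Robust contract design explains the first rule by the principal's lack of information. In \citet{carroll2015} she is unsure which actions exist. In \citet{drt2019} she knows the actions, but only the expected output of each.

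\citet{zuo2026} extended the second explanation to multidimensional signals. That theorem concerns a risk-neutral agent who chooses the mean signal directly, at a strictly convex cost. Its proof maximizes the difference between the concave envelope of the contract and the cost, and uses the convexity of this problem. It does not cover discrete actions, setup costs or increasing returns. It also leaves out risk aversion, under which the cost of an incentive depends on the whole distribution of the signal. In this work we show that allowing a quota handles all of these, and we identify the signal spaces on which risk aversion makes one necessary.

\subsection{Our Setting and Results}

An agent with limited liability takes a hidden action $a$. It produces a signal $x\in\X\subseteq\R^d$ with known mean $\mu(a)$. The agent values money through a concave increasing unbounded function $v$. We call a contract $w$ \emph{linear} if $v(w(x))=\ip{\phi}{x}$, and a \emph{threshold contract} if
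\[
v(w(x))=\max\{0,\ \ip{\phi}{x}-\kappa\}.
\]
Both notions are in units of utility. For a risk-neutral agent they are the usual commission and the usual quota contract.

Our main result (Theorem~\ref{thm:main}) is that any contract can be replaced by a threshold contract without lowering either party's worst-case payoff. It needs a compact action set, continuous primitives, and one regularity condition: either $K=\conv\X$ is a polytope, or all means lie in the relative interior of $K$. In particular it covers every instance with finitely many actions and signals.

\paragraph{The convexification approach.} Zuo bounds a contract from above by a hyperplane. We bound it from below, at an action that maximizes the agent's guaranteed payoff. A lower supporting hyperplane induces this action whatever the cost function is. It may violate limited liability, so we take its positive part. Nature can then reproduce, under the original contract, any harm she can do under the new one.

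\paragraph{When linear contracts suffice.} We next return to Zuo's assumptions on actions and costs but keep risk aversion. Among compact, downward-closed, full-dimensional hulls $K$ there is a dichotomy (Theorem~\ref{thm:dichotomy}). If $K$ is \emph{series-parallel}, a class that includes all boxes, a linear contract is optimal for every $v$. Otherwise, linear and affine contracts can earn an arbitrarily small fraction of what a threshold contract earns. This happens with linear benefits, quadratic costs and arbitrarily mild risk aversion. So the threshold cannot be removed from the main theorem.

\paragraph{Saddle points and computation.} In Zuo's risk-neutral model we give one distribution mapping under which no contract beats the best linear contract (Theorem~\ref{thm:saddle}). We do the same for risk-averse agents when $K$ is a box. For finite risk-neutral instances we compute an optimal contract in polynomial time (Proposition~\ref{prop:lp}).

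\subsection{Related Work}

\paragraph{Contract design with known means.} For scalar output and a risk-neutral agent, the robustness of linear contracts is due to \citet{drt2019}. It was extended to combinatorial actions by \citet{defk2021} and to smaller ambiguity sets by \citet{liwang2024}. The closest work is \citet{zuo2026}. We use its self-inducing actions in the proof of Theorem~\ref{thm:dichotomy}(i). Observation~\ref{obs:linear} is a pointwise form of its affine-to-linear lemma, which Zuo adapts from \citet{roth2016}. Zuo also notes that two-point distributions settle the scalar case, and the mappings in Theorem~\ref{thm:saddle} extend that construction.

\paragraph{Other robustness models.} Supporting the graph of a contract from below is central to \citet{carroll2015}; see also \citet{walton2022}. In Carroll's model randomization can help greatly \citep{kptv2025}, in contrast with Theorem~\ref{thm:saddle}. \citet{barron2020} obtain contracts linear in utility when the agent, rather than nature, can add noise to a scalar output. \citet{yukong2020} require incentive compatibility under every model in an uncertainty set, and \citet{likirshner2021} let both parties be ambiguity averse. Under a known distribution, \citet{innes1990} derives the threshold shape from monotonicity assumptions.

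\paragraph{Geometry and couplings.} Series-parallel sets are, up to scaling, the nonnegative parts of Hanner polytopes, or equivalently the stable set polytopes of cographs. Our obstruction lemma is a convex analogue of the characterization of cographs by intersections of maximal cliques and maximal stable sets \citep{corneil1981}. Our coupling lemma builds on the classical extremality of comonotone sums \citep{dhaene2002}.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the main theorem. Section~\ref{sec:linear} presents the dichotomy. Section~\ref{sec:saddle} treats saddle points and computation. The appendices contain the full proofs.

\section{Bilateral Principal-Agent Problem}\label{sec:model}

The signal space is $\X\subseteq\R^d$, and $K=\conv\X$. The action space $\A$ is a nonempty compact metric space, possibly finite. The agent's cost $c:\A\to\R$, the principal's benefit $u:\A\to\R$ and the mean signal $\mu:\A\to K$ are continuous. The agent's utility of money $v$ is a concave increasing bijection of $\R_+$. Its inverse $h=v^{-1}$ is convex and increasing, with $h(0)=0$.

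Let $\D(m)$ be the set of finitely supported distributions on $\X$ with mean $m$. A mapping $F$ is \emph{compatible} if $F(a)\in\D(\mu(a))$ for all $a$. A contract is any function $w:\X\to\R_+$. If action $a$ is taken and the signal has distribution $P$, the agent and the principal receive
\[
\alpha(a,P)=\E_P[v(w(x))]-c(a),\qquad \pi(a,P)=u(a)-\E_P[w(x)].
\]
Finite support costs no generality. The expectation of an integrable random vector $(x,w(x),v(w(x)))$ lies in the convex hull of its values, so a finitely supported distribution matches it.

Given $w$ and $F$, the agent maximizes $\alpha(a,F(a))$. Ties favor the principal, so $V_P(w;F)$ is the supremum of $\pi(a,F(a))$ over best responses $a$. The worst-case payoffs are
\[
V_P(w)=\inf_F V_P(w;F),\qquad V_A(w)=\inf_F\ \sup_a\ \alpha(a,F(a)).
\]
Both infima are over compatible $F$, and the first is over those that admit a best response. Such mappings exist wherever we use $V_P(w)$.

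\paragraph{Linear, Affine and Threshold Contracts}
Write affine functions as $\psi(x)=\psi_0+\sum_i\psi_ix_i$, and let $z_+=\max\{z,0\}$. A \emph{threshold contract} has the form $w=h(\psi_+)$. It is \emph{affine} if $\psi\ge0$ on $\X$. It is \emph{linear} if, in addition, $\psi(x)=\ip{\phi}{x}$ with $\phi\in\R^d_+$.

\paragraph{The Convex Model}
A set $Y\subseteq\R^d_+$ is \emph{downward closed} if $y\in Y$ and $0\le y'\le y$ imply $y'\in Y$. The \emph{convex model} is the special case in which
\begin{itemize}
\item $\X\subseteq\R^d_+$, the set $\A\subseteq K$ is convex and downward closed, and $\mu(a)=a$;
\item $c$ is strictly convex and continuously differentiable on $\A$, with $\nabla c\ge0$.
\end{itemize}
Here $0\in K\subseteq\R^d_+$, which forces $0\in\X$. The case $v(z)=z$ is the setting of \citet{zuo2026}.

\section{Robustness of Threshold Contracts}\label{sec:main}

\begin{assumption}\label{as:reg}
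Either $K$ is a polytope, or $\mu(\A)$ lies in the relative interior of $K$.
\end{assumption}

\begin{theorem}[Robustness of Threshold Contracts]\label{thm:main}
Under Assumption~\ref{as:reg}, for every contract $w$ there is a threshold contract $w'$ such that
\[
V_P(w')\ge V_P(w)\qquad\text{and}\qquad V_A(w')\ge V_A(w).
\]
\end{theorem}

\begin{remark}[Participation and Higher Moments]
By the second inequality, the theorem survives a constraint that the agent be guaranteed an outside option. Also, any further known moments can be appended to the signal. For example, suppose a scalar output has finitely many levels, and its mean and variance are known for each action. Applying the theorem to $(x,x^2)$ shows that it suffices to offer utility equal to the positive part of a quadratic.
\end{remark}

The proof has three steps. Fix $w$ and put $U=v\circ w$.

\paragraph{Step 1: The Convex Envelope}
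Let $\X_0\subseteq\X$ be the vertex set of $K$ if $K$ is a polytope, and let $\X_0=\X$ otherwise. Let $\D_0(m)$ consist of the members of $\D(m)$ supported on $\X_0$. Define
\[
\underline U(m)=\inf_{P\in\D_0(m)}\E_PU,\qquad R=\max_{a\in\A}\ \bigl[\underline U(\mu(a))-c(a)\bigr].
\]
Nature can push the agent's payoff from every action below any level exceeding $R$. Hence she can make any pair $(a,P)$ with $\alpha(a,P)>R$ the unique best response.

\paragraph{Step 2: The Anchor Action}
Pairs with $\alpha(a,P)=R$ need more care, because ties favor the principal. Among the actions attaining $R$, we choose one whose least favorable distribution is best for the principal. We call it the \emph{anchor}.

\begin{lemma}[Existence of an Anchor]\label{lem:anchor}
Under Assumption~\ref{as:reg}, there are an action $a^\flat$ and an affine function $\psi$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\psi\le U$ on $\X_0$;
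\item $a^\flat$ maximizes $\psi(\mu(a))-c(a)$ over $\A$, and the maximum is $R$;
\item $V_P(w)\le\pi(a,P)$ whenever $P\in\D_0(\mu(a))$ and either $a=a^\flat$ or $\alpha(a,P)>R$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: From the Hyperplane to a Threshold Contract}
Take $w'=h(\psi_+)$. Under $w'$ the anchor guarantees the agent $R$. So for any $F$, either the anchor is a best response, or every best response is worth more than $R$. Since $w'\le w$ on $\X_0$, part (iii) applies in both cases. Appendix~\ref{app:main} gives the details.

In the convex model an approximate version holds without Assumption~\ref{as:reg}.

\begin{proposition}[Curved Boundaries]\label{prop:curved}
In the convex model with $\X$ compact, for every continuous contract $w$ and every $\eps>0$ there is a threshold contract $w'\le w$ with $V_P(w')\ge V_P(w)-\eps$.
\end{proposition}

\section{Beyond Risk Neutrality: When Linear Contracts Suffice}\label{sec:linear}

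This section concerns the convex model. The linear contract with slope $\nabla c(a)$ makes $a$ the unique best response under every compatible mapping. Its worst-case payoff is therefore
\[
L(a)=u(a)-\sup_{P\in\D(a)}\E_P\,h(\ip{\nabla c(a)}{x}).
\]
Write $\supp a=\{i:a_i>0\}$. Signals that occur under a distribution with mean $a$ vanish outside $\supp a$.

\begin{observation}\label{obs:linear}
Let $\ell$ be affine and nonnegative on $\X$, and let $a$ maximize $\ell-c$ over $\A$. Then $\ell_i\ge\partial_ic(a)$ for $i\in\supp a$. Moreover, $\ell(x)\ge\ip{\nabla c(a)}{x}$ on the support of every $P\in\D(a)$.
\end{observation}

The first claim holds because the agent can lower any positive coordinate of $a$. The second follows since $\ell(0)\ge0$. Thus affine and linear contracts have the same optimal value, $V^*_{\mathsf{LIN}}=\sup_aL(a)$.

Whether this value is optimal among all contracts depends on which tasks can succeed together.

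\begin{definition}[Series-Parallel Sets]
Every interval $[0,m]$ with $m>0$ is \emph{series-parallel}. If $K_1$ and $K_2$ are series-parallel on disjoint sets of coordinates, then so are
\[
K_1\times K_2\qquad\text{and}\qquad K_1\oplus K_2=\conv\bigl((K_1\times\{0\})\cup(\{0\}\times K_2)\bigr).
\]
\end{definition}

In a product, the two groups of tasks do not constrain each other. In a sum, they are mutually exclusive. The hull of $\{0,1\}^d$ is series-parallel. The hull for three binary tasks of which at most two can succeed is not.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\X\subseteq\R^d_+$ be compact, and let $K$ be downward closed with nonempty interior.
\begin{enumerate}[label=(\roman*)]
\item Suppose $K$ is series-parallel. Then in every instance of the convex model, some linear contract maximizes $V_P$ over all contracts.
\item Suppose $K$ is not series-parallel, and let $\delta,\eta>0$. There is an instance of the convex model with a threshold contract $w$ such that
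\[
V_P(w)>0\qquad\text{and}\qquad V^*_{\mathsf{LIN}}\le\eta\,V_P(w).
\]
In this instance $\A=K$, the benefit $u$ is linear, the cost $c$ is quadratic and strictly increasing with $c(0)=0$, and $v$ is piecewise linear with slopes $1$ and $1/(1+\delta)$.
\end{enumerate}
\end{theorem}

Recall that linearity is measured in utility. Part (ii) makes no claim about contracts that are linear in money.

The difficulty in part (i) is that Zuo's upper hyperplane matches the original contract under only one distribution. With risk aversion, other distributions may make the hyperplane more expensive. We first pass to a threshold contract. We then show that, on a series-parallel set, one distribution is the most expensive both for that contract and for its upper hyperplane.

For part (ii), we show that every other $K$ has an outer face that misses the maximizers of some positive linear index, possibly after some tasks are deleted. An agent whose mean lies on this face cannot be exposed to the highest payments. A linear contract can reduce his rent only by moving him off the face, where nature imposes a risk premium. A threshold contract can reduce the rent and also withhold those payments.

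\section{Saddle Points and Computation}\label{sec:saddle}

\subsection{One Worst Case for All Contracts}

In \citet{zuo2026}, the unfavorable distribution mapping depends on the contract. This leaves open whether a principal could gain by randomizing, or by asking the agent about the distribution. She cannot.

\begin{theorem}[Saddle Point]\label{thm:saddle}
In the convex model, suppose that (a) $v(z)=z$, or (b) $K=\prod_i[0,m_i]$ is a box. Then $V^*_{\mathsf{LIN}}$ is attained. There is a compatible mapping $F^*$, depending only on $\A$ and $\X$, such that for every contract $w$ and every best response $a$ under $F^*$,
\[
\pi(a,F^*(a))\le L(a)\le V^*_{\mathsf{LIN}}.
\]
In case (b) a best response always exists. In case (a), every $\eps$-best response gives the principal at most $V^*_{\mathsf{LIN}}+o(1)$ as $\eps\to0$, uniformly in $w$.
\end{theorem}

Case (a) uses downward closure only in the weak form that $a\in\A$ implies $sa\in\A$ for $s\in[0,1]$. This is the form used by Zuo.

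The best linear contract thus remains optimal for a principal who is told that $F=F^*$. The bound holds for each contract and each best response. It therefore also holds for any procedure that uses messages, menus or lotteries to select the contract under which the agent acts.

\subsection{Computing an Optimal Contract}

\begin{proposition}[Finite Instances]\label{prop:lp}
Suppose $|\A|=n$, $\X$ is finite and $v(z)=z$. Then some threshold contract maximizes $V_P$ over all contracts. One can be found by solving at most $n(n+1)$ linear programs of size polynomial in the explicit description of the instance.
\end{proposition}

The programs sort actions by welfare. \citet{bacchiocchi2025} use the same device for contracts that are robust to approximate best responses.

\section{Conclusion}

When only mean signals are known, and Assumption~\ref{as:reg} holds, a linear index and a threshold suffice for robust contracting. No convexity of costs or risk neutrality is needed. In the convex model with a compact, downward-closed, full-dimensional signal hull, the threshold can be dropped for all risk-averse agents exactly when the hull is series-parallel. In the convex model with a risk-neutral agent or a box of signals, the best linear contract is also part of a saddle point.

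\appendix

\section{Proofs of the Main Robustness Result}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $\overline w(m)=\sup_{P\in\D_0(m)}\E_Pw$. On $K$, the function $\underline U$ is finite and convex, and $\overline w$ is concave with values in $[0,\infty]$.

If $K$ is a polytope, linear programming duality shows that $\underline U$ is a maximum, and $\overline w$ a minimum, of finitely many affine functions on $K$. Otherwise all means lie in the relative interior of $K$. There $\underline U$ is continuous and subdifferentiable, and $\overline w$ is either finite and continuous or identically $+\infty$ \citep[Theorems 7.2, 10.1, 23.4]{rock1970}.

In both cases $R$ is attained on a nonempty compact set $M\subseteq\A$. The function
\[
g(a)=u(a)-\overline w(\mu(a))=\inf_{P\in\D_0(\mu(a))}\pi(a,P)
\]
is continuous or identically $-\infty$, so it has a maximizer $a^\flat$ on $M$. In both cases there is also an affine $\psi\le\underline U$ on $K$ with equality at $\mu(a^\flat)$. Part (i) holds because $\underline U\le U$ on $\X_0$. Part (ii) holds because
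\[
\psi(\mu(a))-c(a)\le\underline U(\mu(a))-c(a)\le R,
\]
with equality throughout at $a^\flat$.

For part (iii), first let $\alpha(a,P)>R$. Set $F(a)=P$. For each $b\ne a$, the definition of $R$ lets us choose $F(b)$ with $\alpha(b,F(b))<\alpha(a,P)$. Then $a$ is the unique best response, so $V_P(w)\le\pi(a,P)$.

It remains to show that $V_P(w)\le g(a^\flat)$. Fix a real number $r>g(a^\flat)$. For each $a\in M$ choose $P_a\in\D_0(\mu(a))$ with $\pi(a,P_a)<r$. Since $a\in M$, we have $\alpha(a,P_a)\ge R$. If this inequality is strict for some $a$, the previous paragraph gives $V_P(w)<r$. Otherwise set $F(a)=P_a$ on $M$, and for $b\notin M$ choose $F(b)$ with $\alpha(b,F(b))<R$. The set of best responses is then $M$, so $V_P(w)\le r$. Let $r$ decrease to $g(a^\flat)$.

The construction also shows that every contract has a best response under some compatible mapping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
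Take $a^\flat$ and $\psi$ from Lemma~\ref{lem:anchor}, and let $w'=h(\psi_+)$. Since $U\ge0$, part (i) gives $\psi_+\le U$ and $w'\le w$ on $\X_0$. Write $\alpha',\pi'$ for the payoffs under $w'$.

For every compatible $F$,
\[
\alpha'(a^\flat,F(a^\flat))\ge\psi(\mu(a^\flat))-c(a^\flat)=R,
\]
so $V_A(w')\ge R$. Choosing each $F(a)$ to nearly attain $\underline U(\mu(a))$ shows that $V_A(w)\le R$. This proves the claim for the agent.

Now let $F$ admit a best response to $w'$. If $a^\flat$ is a best response, let $a=a^\flat$. Otherwise let $a$ be any best response, in which case $\alpha'(a,F(a))>R$. Replace each atom of $F(a)$ by a distribution on $\X_0$ whose mean is that atom. This yields $P\in\D_0(\mu(a))$. The functions $\psi_+$ and $h(\psi_+)$ are convex, so Jensen's inequality gives
\[
\E_PU\ge\E_P\psi_+\ge\E_{F(a)}\psi_+,\qquad \E_Pw\ge\E_Pw'\ge\E_{F(a)}w'.
\]
By the first chain, either $a=a^\flat$ or $\alpha(a,P)>R$. Part (iii) and the second chain then give
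\[
V_P(w)\le\pi(a,P)\le\pi'(a,F(a))\le V_P(w';F).
\]
Take the infimum over $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curved}]
Define $\underline U$ with $\X_0=\X$, and let $R=\sup_{\A}(\underline U-c)$. The set
\[
C=\{(a,\E_PU,\E_Pw):a\in\A,\ P\in\D(a)\}
\]
is the intersection of $\conv\{(x,U(x),w(x)):x\in\X\}$ with $\A\times\R^2$. It is therefore compact and convex. As functions on $C$, both $\alpha$ and $\pi$ are continuous, $\alpha$ is concave, and $\max_C\alpha\ge R$. A maximizer of $\alpha$ is a best response under any mapping that uses its distribution. So every continuous contract admits a best response under some compatible mapping.

We claim that $\pi\ge V_P(w)$ on $\{\alpha\ge R\}$. As in Lemma~\ref{lem:anchor}, this holds on $\{\alpha>R\}$. If that set is nonempty, concavity makes it dense in $\{\alpha\ge R\}$, and the claim follows. If it is empty, strict convexity of $c$ implies that all points with $\alpha=R$ have the same action. Each such point is then the unique best response under any mapping that uses its distribution, and the claim again follows.

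By compactness there is $\eta>0$ such that $\pi\ge V_P(w)-\eps$ on $\{\alpha\ge R-\eta\}$. The epigraph of $\underline U$ is closed, so $\underline U$ is the supremum of its affine minorants. Choose an affine $\psi\le U$ and an action $a_0$ with $\psi(a_0)-c(a_0)\ge R-\eta$. Let $w'=h(\psi_+)\le w$. Under any compatible mapping, a best response to $w'$ satisfies $\alpha\ge\alpha'\ge R-\eta$. Hence it satisfies $\pi'\ge\pi\ge V_P(w)-\eps$.
\end{proof}

\section{Proof of the Dichotomy}

For a set $S$ of coordinates, let $K_S=\{x\in K:\supp x\subseteq S\}$. This is a face of $K$. If $K$ is series-parallel and $S\ne\emptyset$, induction shows that $K_S$ is series-parallel on the coordinates $S$.

\subsection{Series-Parallel Sets}

For a finitely valued random variable $Y$ with nonincreasing rearrangement $Y^\downarrow$ on $(0,1)$, put
\[
T_p(Y)=\int_0^pY^\downarrow(s)\,ds=\max\{\E[\xi Y]:0\le\xi\le1,\ \E\xi=p\}.
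\]
The second expression shows that $T_p$ is subadditive. The first shows that it is additive on nonincreasing functions on $(0,1)$. We use the following standard fact \citep[Section 3.A]{shaked2007}. If $\E Y=\E Y'$, then $\E H(Y)\le\E H(Y')$ for all convex $H$ if and only if $T_p(Y)\le T_p(Y')$ for all $p\in[0,1]$.

Call a distribution $P$ on $K$ \emph{$\beta$-maximal} if
\[
\E_QH(\ip{\beta}{x})\le\E_PH(\ip{\beta}{x})
\]
for every convex $H$ and every finitely supported $Q$ on $K$ with the same mean. By Jensen's inequality it suffices to check distributions $Q$ on the vertices. Let $\|a\|=\min\{r\ge0:a\in rK\}$.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $K$ be series-parallel, $a\in K$ and $\theta\in\R^d_+$. There is a distribution $P$ on the vertices of $K$ with mean $a$ such that:
\begin{enumerate}[label=(\roman*)]
\item $P(x\ne0)\le\|a\|$.
\item Let $\beta\in\R^d_+$, and let $f:\R\to\R$ be nondecreasing. Suppose $\ip{\beta}{x}\ge f(\ip{\theta}{x})$ at every vertex, with equality at every nonzero atom of $P$. Then $P$ is $\beta$-maximal.
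\end{enumerate}
In particular, $P$ is $\theta$-maximal.
\end{lemma}

\begin{proof}
We use induction on the construction of $K$. On an interval, only one distribution on the vertices has mean $a$, and both claims hold. Otherwise write $a=(a^1,a^2)$, and split $x,\theta,\beta$ in the same way. Let $P_j$ be the distribution for $(K_j,a^j,\theta^j)$.

\medskip\noindent\textit{Case 1: $K=K_1\oplus K_2$.} Here $\|a^1\|+\|a^2\|=\|a\|\le1$. Regard each $K_j$ as a face of $K$, and set $P=P_1+P_2-\delta_0$, where $\delta_0$ is the point mass at $0$. By (i) for $P_1$ and $P_2$, this is a probability distribution. It has mean $a$ and satisfies (i).

The hypothesis of (ii) restricts to each $K_j$, so $P_j$ is $\beta^j$-maximal. Any distribution $Q$ on the vertices with mean $a$ equals $Q_1+Q_2-\delta_0$, where $Q_j$ is the law of $x^j$ and has mean $a^j$. Adding the inequalities for $Q_1$ and $Q_2$ proves (ii).

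\medskip\noindent\textit{Case 2: $K=K_1\times K_2$.} Represent $P_j$ by a step function $Z_j$ on $(0,1)$. List its nonzero atoms first, in nonincreasing order of $\ip{\theta^j}{\cdot}$, and put the atom $0$ last. Let $P$ be the law of $(Z_1,Z_2)$. It has mean $a$, and (i) holds because $\|a\|=\max_j\|a^j\|$.

Assume the hypothesis of (ii), and define the nondecreasing function
\[
f_1(z)=\max_{x^2\text{ a vertex of }K_2}\ \bigl[f(z+\ip{\theta^2}{x^2})-\ip{\beta^2}{x^2}\bigr].
\]
Then $\ip{\beta^1}{x^1}\ge f_1(\ip{\theta^1}{x^1})$ at every vertex of $K_1$. Each nonzero atom of $P_1$ extends to a nonzero atom of $P$, so equality holds there. By induction, $P_1$ is $\beta^1$-maximal.

Let $Y_1=\ip{\beta^1}{Z_1}\ge0$. It equals $f_1(\ip{\theta^1}{Z_1})$ while $Z_1\ne0$, and equals $0$ afterwards. Hence $Y_1$ is nonincreasing. The same arguments apply to $P_2$ and $Y_2=\ip{\beta^2}{Z_2}$. For $x\sim Q$ with mean $a$, we conclude that
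\[
T_p(\ip{\beta}{x})\le T_p(\ip{\beta^1}{x^1})+T_p(\ip{\beta^2}{x^2})\le T_p(Y_1)+T_p(Y_2)=T_p(Y_1+Y_2).
\]
This proves (ii). The last assertion of the lemma is the case $\beta=\theta$, $f(z)=z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
Fix $w$, and take $a^\flat,\psi,R$ from Lemma~\ref{lem:anchor}. We find an action $a^\sharp$ with $V_P(w)\le L(a^\sharp)$. If $a^\flat=0$, the lemma gives $V_P(w)\le u(0)=L(0)$. Otherwise let $S=\supp a^\flat$, and work on $K_S$ and $\A_S=\A\cap K_S$. The agent can lower any coordinate of $a^\flat$ in $S$, so Lemma~\ref{lem:anchor}(ii) gives $\psi_i\ge\partial_ic(a^\flat)\ge0$ for $i\in S$. Put $\theta=(\psi_i)_{i\in S}$.

\medskip\noindent\textit{Step 1: A self-inducing action for $\psi_+$.} On $K_S$, the function $G(m)=\max_{P\in\D_0(m)}\E_P\psi_+$ is a minimum of finitely many affine functions $\ell^k$. Apply the minimax theorem to $\sum_k\lambda_k\ell^k(a)-c(a)$, with $a\in\A_S$ and $\lambda$ in the simplex. We obtain an action $a^\sharp\in\A_S$ and an affine $\ell\ge G$ on $K_S$ such that
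\[
\ell(a^\sharp)=G(a^\sharp)\qquad\text{and}\qquad a^\sharp\in\arg\max_{\A_S}\,(\ell-c).
\]
Since $G\ge\psi_+$ by Jensen's inequality,
\begin{equation}\label{eq:sharp}
G(a^\sharp)-c(a^\sharp)\ge\ell(a^\flat)-c(a^\flat)\ge R.
\end{equation}
By strict convexity of $c$, the first inequality is strict unless $a^\sharp=a^\flat$.

\medskip\noindent\textit{Step 2: One distribution is worst for both $\psi_+$ and $\ell$.} Take $P$ from Lemma~\ref{lem:coupling} for $(K_S,a^\sharp,\theta)$. It is $\theta$-maximal, so $\E_P\psi_+=G(a^\sharp)=\E_P\ell$. Hence $\ell=\psi_+$ at all atoms of $P$.

Let $\beta_i=(\ell_i)_+$ for $i\in S$. Observation~\ref{obs:linear}, applied on $K_S$, shows that $\beta_i=\ell_i$ on $\supp a^\sharp$. Thus $\ell_0+\ip{\beta}{x}\ge\psi_+(x)$ on $K_S$, with equality at the atoms of $P$. Lemma~\ref{lem:coupling}(ii) with $f(z)=(\psi_0+z)_+-\ell_0$ shows that $P$ is $\beta$-maximal. Using Observation~\ref{obs:linear} again, every $Q\in\D(a^\sharp)$ satisfies
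\[
\E_Qh(\ip{\nabla c(a^\sharp)}{x})\le\E_Qh(\ell_0+\ip{\beta}{x})\le\E_Ph(\ell_0+\ip{\beta}{x})=\E_Ph(\psi_+)\le\E_Pw.
\]
Therefore $L(a^\sharp)\ge\pi(a^\sharp,P)$.

\medskip\noindent\textit{Step 3: Conclusion.} We have $\alpha(a^\sharp,P)\ge G(a^\sharp)-c(a^\sharp)$. By \eqref{eq:sharp}, either $a^\sharp=a^\flat$ or $\alpha(a^\sharp,P)>R$. Lemma~\ref{lem:anchor}(iii) now gives $V_P(w)\le\pi(a^\sharp,P)\le L(a^\sharp)$.

Finally, the supremum in the definition of $L$ may be taken over distributions on the vertices. The concave envelope of vertex values is continuous in the mean, and is $1$-Lipschitz in those values for the maximum norm. So $L$ is continuous and attains its maximum.
\end{proof}

\subsection{All Other Sets}

\begin{definition}[Obstruction]
An \emph{obstruction} consists of $a\in K$, $n\in\R^d_+$ and a strictly positive vector $\phi$ with two properties. First, $\ip{n}{a}=1=\max_{x\in K}\ip{n}{x}$. Second, for $S=\supp a$, the face $\{x\in K_S:\ip{n}{x}=1\}$ contains no maximizer of $\ip{\phi}{\cdot}$ over $K_S$.
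\end{definition}

\begin{lemma}\label{lem:obstruction}
Let $K\subseteq\R^d_+$ be compact, convex and downward closed, with nonempty interior. If $K$ has no obstruction, then it is series-parallel.
\end{lemma}

\begin{proof}
Both properties are invariant under scaling the axes. We may therefore assume $\max_Kx_i=1$ for each $i$, so that every unit vector $e_i$ lies in $K$. The family $\mathcal I=\{S:\one_S\in K\}$ is closed under taking subsets.

\medskip\noindent\textit{Step 1: $K=\conv\{\one_S:S\in\mathcal I\}$.} The support function of $K$ is differentiable almost everywhere. Hence almost every strictly positive $\theta$ has a unique maximizer $y$ over $K$. Take $a=y$, $n=\theta/\ip{\theta}{y}$ and $S=\supp y$. The face in the definition is $\{y\}$. As there is no obstruction, $y$ maximizes every strictly positive $\phi$ over $K_S$. Letting $\phi\to e_i$ gives $y_i=1$ for $i\in S$, so $y=\one_S$.

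The two sets thus have the same support function on a dense subset of $\R^d_+$, and hence on all of $\R^d_+$. For both sets, the support function is unchanged when negative coordinates of its argument are replaced by zero. So the sets are equal.

\medskip\noindent\textit{Step 2: $\mathcal I$ is the family of stable sets of a graph.} Suppose a minimal set $S\notin\mathcal I$ has $|S|\ge3$. Fix $i\in S$, and let $a$ be the average of $\one_{S\setminus\{j\}}$ over $j\in S\setminus\{i\}$. Then $a\in K$, $\supp a=S$ and $a_i=1$. Let $n=e_i$, $\phi_i=1$ and $\phi_j=2$ for $j\ne i$. The unique maximizer of $\phi$ over $K_S$ is $\one_{S\setminus\{i\}}$, where $\ip{n}{\cdot}=0$. This is an obstruction. So all minimal sets outside $\mathcal I$ are pairs, and we take them as the edges of a graph.

\medskip\noindent\textit{Step 3: The graph has no induced path on four vertices.} Suppose $1,2,3,4$ is such a path, in this order. Let $a=\frac12(\one_{\{1,3\}}+\one_{\{2,4\}})$ and $n=e_2+e_3$. Let $\phi_1=\phi_4=2$, and let all other entries of $\phi$ be $1$. The unique maximizer of $\phi$ over $K_{\{1,2,3,4\}}$ is $\one_{\{1,4\}}$, where $\ip{n}{\cdot}=0$. This is again an obstruction.

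\medskip
By \citet{seinsche1974}, a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement. In the first case $K$ is the product of the stable set polytopes of two induced subgraphs. In the second case it is their sum $\oplus$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
It suffices to prove the claim with $8\eta$ in place of $\eta$, for $\eta<1/4$. By Lemma~\ref{lem:obstruction} there is an obstruction $(a,n,\phi)$. Let $S=\supp a$ and
\[
\rho(x)=1-\ip{n}{x}+\sum_{i\notin S}x_i.
\]
This affine function is nonnegative on $K$. It vanishes exactly on the face in the definition, which contains $a$. Let $\tau>0$ be the maximum of $\ip{\phi}{\cdot}$ on that face. Choose $y\in K_S$ with $\Delta=\ip{\phi}{y}-\tau>0$.

\medskip\noindent\textit{Step 1: The instance.} For $b\in K$ write $t=\ip{n}{b}\in[0,1]$, and let $|\cdot|$ be the Euclidean norm. We first choose $\zeta>0$ and $\lambda\in(0,1)$ such that, for all $b\in K$,
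\begin{equation}\label{eq:mix}
t\in[\eta,1-\eta]\ \text{ and }\ |b-ta|\le\zeta\quad\Longrightarrow\quad b-\lambda y\in(1-\lambda)K.
\end{equation}
The set $K$ contains a neighborhood of $0$ in $\R^d_+$. So for small $\zeta$, the left side of \eqref{eq:mix} implies both $b\ge\frac\eta2a$ and
\[
b\le ta+(b-ta)_+\in(1-\eta)K+\tfrac\eta2K=(1-\tfrac\eta2)K.
\]
Since $\supp y\subseteq S$, we can choose $\lambda\le\eta/2$ with $\lambda y\le\frac\eta2a$. Then $0\le b-\lambda y\le b$, and downward closure gives \eqref{eq:mix}.

Let $M=1/(4\zeta^2)$ and $\A=K$, and define
\[
u(b)=\ip{\phi}{b},\qquad c(b)=\ip{\phi}{b}+\eps\bigl(t^2-2t+M|b-ta|^2\bigr),\qquad h(z)=z+\delta(z-\tau)_+.
\]
The quadratic form $t^2+M|b-ta|^2$ is positive definite in $b$, so $c$ is strictly convex. As $\eps\to0$, the gradient $\nabla c$ tends to $\phi$ uniformly on $K$. Fix $\eps>0$ so small that, for all $b\in K$,
\[
\nabla c(b)>0,\qquad \ip{\nabla c(b)}{y}\ge\tau+\Delta/2,\qquad \phi\ge\tfrac\eps2n,\qquad \eps\le\delta\lambda\Delta.
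\]

\medskip\noindent\textit{Step 2: Linear contracts earn at most $2\eps\eta$.} Differentiating $c$ along the ray through $b$ gives
\[
L(b)=2\eps\bigl[t(1-t)-M|b-ta|^2\bigr]-\delta\sup_{P\in\D(b)}\E_P(\ip{\nabla c(b)}{x}-\tau)_+.
\]
If the bracket is at most $\eta$, then $L(b)\le2\eps\eta$. Otherwise $t\in[\eta,1-\eta]$ and $M|b-ta|^2\le1/4$, so \eqref{eq:mix} applies. Thus $b=\lambda y+(1-\lambda)z$ for some $z\in K$. Mix a distribution with mean $y$ and one with mean $z$ in these proportions. By Jensen's inequality, the supremum is at least $\lambda\Delta/2$. The bracket is at most $1/4$, so $L(b)\le\eps/2-\delta\lambda\Delta/2\le0$.

\medskip\noindent\textit{Step 3: A threshold contract earns at least $\eps/4$.} Let
\[
U(x)=\bigl(\ip{\phi}{x}-\eps/2-s\rho(x)\bigr)_+.
\]
The function $\rho$ is positive on the compact set $\{x\in K:\ip{\phi}{x}\ge\tau+\eps/2\}$. So for large $s>0$ we have $U\le\tau$ on $K$, and the threshold contract $w=h(U)$ equals $U$. It is continuous, so some compatible mapping admits a best response (see the proof of Proposition~\ref{prop:curved}).

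Fix any such mapping $F$. Action $a$ gives the agent at least $\ip{\phi}{a}-\eps/2-c(a)=\eps/2$. So a best response $b$ has $\alpha\ge\eps/2$. The principal receives
\[
\pi=\E_{F(b)}\min\{\ip{\phi}{x},\ \eps/2+s\rho(x)\}\ge\tfrac\eps2\,\E_{F(b)}\ip{n}{x}=\eps t/2.
\]
On the other hand, $\alpha+\pi=u(b)-c(b)\le\eps(2t-t^2)$. Together these bounds give $(2t-1)(1-t)\ge0$, so $t\ge1/2$ and $\pi\ge\eps/4$. Hence $V_P(w)\ge\eps/4$ and $V^*_{\mathsf{LIN}}\le8\eta V_P(w)$.
\end{proof}

\section{Proofs for Section~\ref{sec:saddle}}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
\textit{Case (a).} Here $L(a)=u(a)-\ip{\nabla c(a)}{a}$ is continuous, so its maximum is attained. Each ray from the origin meets $\A$ in a segment $[0,e]$. For $e\ne0$, choose $P_e\in\D(e)$ and set
\[
F^*(te)=tP_e+(1-t)\delta_0,\qquad t\in(0,1].
\]
Also set $F^*(0)=\delta_0$. This mapping is compatible. It satisfies $F^*((1-s)a)=(1-s)F^*(a)+s\delta_0$ for all $a$ and all $s\in(0,1]$.

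Let $a$ be an $\eps$-best response with $\eps\in[0,1]$, and let $W=\E_{F^*(a)}w$. Comparing $a$ with $(1-s)a$ and using $w(0)\ge0$ gives
\[
W\ge\frac{c(a)-c((1-s)a)-\eps}{s}\ge\ip{\nabla c((1-s)a)}{a}-\frac\eps s.
\]
If $\eps=0$, let $s\to0$ to obtain $u(a)-W\le L(a)$. If $\eps>0$, take $s=\sqrt\eps$ and use the uniform continuity of $\nabla c$ on $\A$.

\medskip\noindent\textit{Case (b).} Attainment follows from Theorem~\ref{thm:dichotomy}(i). Scale the axes so that $K=[0,1]^d$. Let $F^*(a)$ be the law of $(\one\{\xi\le a_i\})_{i}$, with $\xi$ uniform on $(0,1)$. This mapping is compatible. It is continuous and supported on the vertices, so best responses exist.

Let $a$ be a best response, and let $r_1>\dots>r_k$ be the distinct positive values of its coordinates. Put $S_j=\{i:a_i\ge r_j\}$ and $S_0=\emptyset$. Then $F^*(a)$ is supported on the points $\one_{S_j}$. Lowering the coordinates in $S_j\setminus S_{j-1}$ by a small $s>0$ moves mass $s$ from $\one_{S_j}$ to $\one_{S_{j-1}}$. Letting $s\to0$ in the incentive constraint gives
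\[
v(w(\one_{S_j}))-v(w(\one_{S_{j-1}}))\ge\sum_{i\in S_j\setminus S_{j-1}}\partial_ic(a).
\]
Summing over $j$ and using $w(0)\ge0$, we get $w(x)\ge h(\ip{\phi}{x})$ on the support of $F^*(a)$, where $\phi=\nabla c(a)$.

Every distribution on the box with mean $a$ satisfies $T_p(\ip{\phi}{x})\le\sum_i\phi_i\min\{p,a_i\}$, and $F^*(a)$ attains equality. So $F^*(a)$ is $\phi$-maximal, and $\pi(a,F^*(a))\le L(a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Write $u_j,c_j,\mu_j$ for the data of action $j$. There are at most $n+1$ sets of the form $B=\{j:u_j-c_j>r\}$ with $r\in\R$. For each such $B$ and each action $i$, maximize $V$ over $V\in\R$ and affine functions $\psi,\ell^1,\dots,\ell^n$, subject to
\begin{align*}
&\ell^j(x)\ge\psi(x),\quad \ell^j(x)\ge0 &&\text{for all $j$ and all $x\in\X$},\\
&u_j-\ell^j(\mu_j)\ge V &&\text{for } j\in B\cup\{i\},\\
&\ell^j(\mu_j)-c_j\le\psi(\mu_i)-c_i &&\text{for } j\notin B\cup\{i\}.
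\end{align*}
Every feasible point has $V\le u_i$, so each feasible program attains its maximum.

Consider a feasible point and the contract $\psi_+$. Under any compatible mapping, action $j$ is paid at most $\ell^j(\mu_j)$ in expectation, and action $i$ gives the agent at least $\psi(\mu_i)-c_i$. So some best response lies in $B\cup\{i\}$, and $V_P(\psi_+)\ge V$.

Conversely, fix any $w$. Let $V=V_P(w)$, and take $i=a^\flat$, $\psi$ and $R$ from Lemma~\ref{lem:anchor}. Let $p_j=\max_{P\in\D(\mu_j)}\E_P\psi_+$. This maximum is attained on the vertices of $K$, where $\psi_+\le w$. Lemma~\ref{lem:anchor}(iii) therefore gives
\[
p_i\le u_i-V,\qquad p_j\le\max\{c_j+R,\ u_j-V\}\quad\text{for all }j.
\]
Take $B=\{j:u_j-c_j>R+V\}$. By linear programming duality, choose affine functions $\ell^j\ge\psi_+$ on $\X$ with $\ell^j(\mu_j)=p_j$. This is a feasible point with value $V_P(w)$. Hence the best solution over all the programs gives an optimal contract.
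\end{proof}

\end{document}
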